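# On the Sample Size at Which Wasserstein GAN Becomes Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein GAN (W-GAN) has been observed to suffer an error of order $\sqrt p\,\epsilon$ when it estimates a $p$-dimensional Gaussian mean under Huber's $\epsilon$-contamination. We ask whether this error comes from the loss or from the sample, and show that it comes from the sample. At the population level, W-GAN has the minimax error $O(\epsilon)$ in every dimension, and for small $\epsilon$ its worst-case bias is smaller than that of the multivariate Tukey median. With $n\ge p$ samples and $\sqrt{\log p/p}\lesssim\epsilon\le 1/5$, we prove matching upper and lower bounds of order
$$\epsilon h+\epsilon\sqrt{\log(e+h/\epsilon)},\qquad h=\sqrt p\,n^{-1/p},$$
on its worst-case error. Up to a factor exponential in $p$, W-GAN therefore needs $(p/\epsilon^2)^{p/2}$ samples to reach the accuracy that optimal estimators reach with $p/\epsilon^2$. We also find the exact leading constant when $h\to\infty$, and show that instance noise lowers the required sample size to $2^p/\epsilon^2$.

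## 1 Introduction

In Huber's contamination model (Huber, 1964), one observes independent samples
$$X_i\sim(1-\epsilon)\mathbb P_\theta+\epsilon\mathbb H,\qquad i=1,\dots,n,\tag{1}$$
where $\mathbb P_\theta=\mathcal N(\theta,I_p)$ and $\mathbb H$ is arbitrary. The minimax rate for estimating $\theta$ is $\sqrt{p/n}\vee\epsilon$, and Tukey's median attains it (Chen et al., 2018). Many simpler estimators pay $\sqrt p\,\epsilon$ in place of $\epsilon$. For locally linear estimators, a dependence on the dimension is unavoidable even with infinite data (He and Simpson, 1993).

Gao et al. (2019) showed that certain generative adversarial networks (GANs) attain the minimax rate. Wu et al. (2020) extended this to $f$-GANs and proved that MMD-GAN with a Gaussian kernel pays $\sqrt p\,\epsilon$. For W-GAN (Arjovsky et al., 2017), they proved a population bound $O(\epsilon)$ when $p=1$ and $\mathbb H$ is a point mass, and left $p>1$ open. Their simulations suggested an error of order $\sqrt p\,\epsilon$ that persists with many samples, and they proposed the unboundedness of Lipschitz discriminators as the cause.

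This raises a question that is rarely asked of a robust estimator: *can its contamination error itself depend on the sample size, and if so, how?* For W-GAN it does. The contamination error starts at $\sqrt p\,\epsilon$, stays there for exponentially many samples, and then decreases to $\epsilon$.

The usual argument for minimum distance estimators (Donoho and Liu, 1988) does not apply here, since contamination can make the Wasserstein distance arbitrarily large. Later work has changed either the distance or the model. Nietert et al. (2023) use partial transport, and Liu and Loh (2021) study neural discriminators under Wasserstein contamination. On clean data, Zhu et al. (2020) showed that fitting a scale by the empirical quadratic Wasserstein distance can take exponentially many samples, and Stanczuk et al. (2021) related small-sample W-GAN to geometric $k$-medians. We know of no earlier sharp bound on the contamination error of the unmodified W-GAN mean estimator for $p>1$.

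Our contributions are the following:

- We prove that population W-GAN has bias $O(\epsilon)$ in every dimension, and at most $2.1\epsilon$ for small $\epsilon$. The corresponding constant for Tukey's median is $\sqrt{2\pi}\approx2.51$.
- We determine the worst-case finite-sample error up to absolute constants, for all $n\ge p$ and $\sqrt{\log p/p}\lesssim\epsilon\le1/5$.
- We find the exact leading constant in the regime where the error diverges.
- We show that adding Gaussian noise to the data and the generator greatly reduces the sample size needed for robustness.

All proofs are in the appendix.

## 2 Preliminary

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Constants $c,C$ may change from line to line. The norm $\|\cdot\|$ is Euclidean, $\Phi$ is the standard normal distribution function, and $\nu g=\int g\,\mathrm d\nu$.

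The Wasserstein distance between distributions with finite means is
$$\mathcal W(\mathbb Q,\mathbb P)=\sup_{f\ 1\text{-Lipschitz}}(\mathbb Qf-\mathbb Pf)=\min_{X\sim\mathbb Q,\,Y\sim\mathbb P}\mathbf E\|X-Y\|.$$
Let $\mathbb Q$ be the mixture in (1) and $\hat{\mathbb Q}_n$ the empirical distribution. The population and finite-sample W-GAN estimators are
$$\hat\theta\in\operatorname*{argmin}_{\eta\in\mathbb R^p}\mathcal W(\mathbb Q,\mathbb P_\eta),\qquad\hat\theta_n\in\operatorname*{argmin}_{\eta\in\mathbb R^p}\mathcal W(\hat{\mathbb Q}_n,\mathbb P_\eta).\tag{2}$$
For $\hat\theta$ we assume that $\mathbb H$ has a finite mean. Both objectives are continuous and coercive, so minimizers exist. All our bounds hold for every minimizer.

The finite-sample results involve two lengths,
$$h=\sqrt p\,n^{-1/p},\qquad w_n=\sqrt{2p\left(1-\sqrt{1-n^{-2/p}}\right)},$$
which satisfy $h\le w_n\le\sqrt2\,h$. In high dimensions, $w_n$ is the typical distance that mass travels when $\mathbb P_\theta$ is transported to $n$ clean samples. The same expression appears in information-constrained transport (Bai et al., 2023). Finally, let
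$$\mathcal B(\epsilon,w)=\epsilon w+\epsilon\sqrt{\log(e+w/\epsilon)}.$$

## 3 Population W-GAN

We first show that the loss itself causes no dependence on the dimension.

**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ such that, for every $p\ge1$ and every $\mathbb H$ with a finite mean,*
$$\|\hat\theta-\theta\|\le\begin{cases}4/(1-2\epsilon)&\text{if }\epsilon<1/2,\\ C\epsilon&\text{if }\epsilon\le1/4,\\ 2.1\,\epsilon&\text{if }\epsilon\le\epsilon_0.\end{cases}$$

Unbounded discriminators are therefore no obstacle to optimal robustness. For comparison, when $p\ge2$, Tukey's median has breakdown point $1/3$ and maximum bias
$$\Phi^{-1}\!\left(\tfrac{1+\epsilon}{2(1-\epsilon)}\right)\sim\sqrt{2\pi}\,\epsilon$$
(Chen and Tyler, 2002). Population W-GAN has both a higher breakdown point and a smaller slope at $\epsilon=0$. No estimator has a slope below $\sqrt{\pi/2}\approx1.25$ (Huber, 1964).

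The proof rests on the fact that, at a minimizer, some optimal discriminator $f$ has mean gradient zero under the generator. For a unit vector $v$, the function $v^\top x-f(x)$ then has mean slope one in direction $v$. Yet it never increases along the transport from generator to data. Truncating it gives a bounded test function whose mean changes by order $\|\hat\theta-\theta\|$ between $\mathbb P_{\hat\theta}$ and $\mathbb P_\theta$, but can increase by only $O(\epsilon)$. The constant $2.1$ comes from decomposing the Gaussian along the transport rays of $f$ (Klartag, 2017).

## 4 Finite-Sample W-GAN

Our main result describes how the population behavior is reached.

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $n\ge p\ge2$ and $C_0\sqrt{\log p/p}\le\epsilon\le1/5$. For every $\mathbb H$, with probability at least $1-C/p$,*
$$\|\hat\theta_n-\theta\|\lesssim\mathcal B(\epsilon,h).$$
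*If $\mathbb H$ is a point mass sufficiently far from $\theta$, then with probability at least $1-C/p$,*
$$\|\hat\theta_n-\theta\|\gtrsim\mathcal B(\epsilon,h).$$

Up to the logarithm, the condition on $\epsilon$ says that $\sqrt p\,\epsilon$ exceeds a constant. It holds for each fixed $\epsilon\le1/5$ once $p$ is large. Table 1 lists the regimes. The first one gives $\sqrt p\,\epsilon$ whenever $n\le e^{O(p)}$.

Table 1: Worst-case error of W-GAN under the conditions of Theorem 2.

| Sample size | Order of the error |
|---|---|
| $p\le n\le(p/\log\frac1\epsilon)^{p/2}$ | $\epsilon\sqrt p\,n^{-1/p}$ |
| $(p/\log\frac1\epsilon)^{p/2}\le n\le(p/\epsilon^2)^{p/2}$ | $\epsilon\sqrt{\log(e+h/\epsilon)}$ |
| $n\ge(p/\epsilon^2)^{p/2}$ | $\epsilon$ |

**Corollary 1.** *Under the conditions of Theorem 2, $n\ge(p/\epsilon^2)^{p/2}$ samples give error $O(\epsilon)$ with probability at least $1-C/p$. Conversely, suppose that for every $\mathbb H$ the error is at most $K\epsilon$ with probability at least $1/2$. Then*
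$$n\ge\left(e^{-CK^2}p/\epsilon^2\right)^{p/2}.$$

Informally, the two terms of $\mathcal B$ arise as follows. Almost all clean mass must travel a distance of about $w_n$, nearly orthogonally to any given direction. A further displacement $t$ then costs $\sqrt{w_n^2+t^2}-w_n$ instead of $|t|$. Sampling thus turns the absolute loss into a pseudo-Huber loss with threshold $w_n$, and outliers can pull the estimate by $\epsilon w_n$. In addition, distant outliers absorb one tail of the generator, which leaves a lopsided remainder to fit the clean data. This produces the logarithmic term.

When $h\to\infty$, the leading constant can be identified.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$, and let $p\to\infty$ with $n\ge p$ and $h\to\infty$. Uniformly in $\mathbb H$, with probability tending to one,*
$$\|\hat\theta_n-\theta\|\le(1+o(1))\frac{\epsilon}{\sqrt{1-2\epsilon}}\,w_n.$$
*For sufficiently distant point masses, the ratio of $\|\hat\theta_n-\theta\|$ to $\epsilon w_n/\sqrt{1-2\epsilon}$ tends to one in probability.*

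If $\log n=o(p)$, the worst-case error is asymptotic to $\epsilon\sqrt{2p/(1-2\epsilon)}$. This agrees with the linear growth in $\sqrt p$ reported by Wu et al. (2020). It also indicates why simulations would miss Theorem 1: at $n=50000$, the factor $n^{-1/p}$ exceeds $1/2$ for every $p\ge16$.

## 5 Adaptation to Instance Noise

Adding noise to real and generated samples is a common way to stabilize GANs (Sønderby et al., 2017). It also fills the gaps between data points, which are the source of the error above. Define
$$\hat\theta_n^\sigma\in\operatorname*{argmin}_{\eta\in\mathbb R^p}\mathcal W\left(\hat{\mathbb Q}_n*\mathcal N(0,\sigma^2I_p),\ \mathcal N(\eta,(1+\sigma^2)I_p)\right).$$

**Theorem 4.** *Let $\epsilon\le1/5$ and $\sigma>0$. For all $n$, $p$ and $\mathbb H$, with probability at least $1-\delta-e^{-n\epsilon/48}$,*
$$\|\hat\theta_n^\sigma-\theta\|\lesssim\sqrt{1+\sigma^2}\left(\epsilon+\sqrt{\frac{(1+\sigma^{-2})^p-1}{\delta n}}\right).$$

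For fixed $\delta$, unit noise gives error $O(\epsilon)$ once $n\ge2^p/\epsilon^2$. The choice $\sigma^2=p/\log(1+n\epsilon^2)$ gives error $O\big(\epsilon\sqrt{1+p/\log(1+n\epsilon^2)}\big)$. For fixed $\epsilon$ and $p\le n\le e^p$, this improves on plain W-GAN by a factor of order $\sqrt{\log n}$.

## 6 Concluding Remarks

The W-GAN loss is optimally robust for Gaussian mean estimation, but its empirical version inherits this property only at a superexponential sample size. Our results concern exact minimizers over the full Lipschitz class. Two questions remain open.

**Exact Population Bias.** The worst-case slope over all dimensions lies between $\sqrt{\pi/2}$ and $2.1$. We do not know whether W-GAN attains the lower value in every dimension.

**Very Small Contamination.** For $\epsilon\ll\sqrt{\log p/p}$ we have upper bounds but no matching lower bound. This range requires a finer description of the transport to a clean sample than Lemma 1 gives.

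## A Technical Lemmas

Write $\gamma=\mathbb P_0$, and let $\Pi_v$ be the projection onto $v^\perp$. We use three standard facts, in which $g$ is $L$-Lipschitz.

- **(G1)** $\gamma(g\ge\gamma g+t)\le e^{-t^2/(2L^2)}$ and $\operatorname{Var}_\gamma g\le L^2$.
- **(G2)** $\mathcal W(\nu,\gamma)^2\le\mathcal W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)\le2\chi^2(\nu\|\gamma)$, where $\mathcal W_2$ is the quadratic Wasserstein distance (Talagrand, 1996). In particular, $\nu\le\gamma/t$ implies $\mathcal W(\nu,\gamma)\le\sqrt{2\log(1/t)}$.
- **(G3)** The gradient of $\eta\mapsto\mathbb P_\eta g$ is $\mathbb P_\eta\nabla g$, and it is $L$-Lipschitz in $\eta$. Also $\gamma\nabla g=\gamma(xg)$.

**Definition 1.** *Let $w,\Delta\ge0$. A distribution $\mu$ with a finite mean is a $(w,\Delta)$-approximation of $\mathbb P_\theta$ if the following hold.*

*(A) Some coupling $(X,X')$ of $\mu$ and $\mathbb P_\theta$ satisfies $\mathbf E(\|X-X'\|-w)_+\le\Delta$ and $\mathbf E|v^\top(X-X')|\le\Delta$ for every unit vector $v$.*

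*(B) For every unit vector $v$, every $t\in\mathbb R$, and every pair $(X,Y)$ with $X\sim\mu$ and $\operatorname{law}(Y)\le2\mathbb P_{\theta+tv}$, we have $\mathbf E(w-\|\Pi_v(X-Y)\|)_+\le\Delta$.*

Every $\mu$ is a $(0,\mathcal W(\mu,\mathbb P_\theta))$-approximation. For a Gaussian sample, a much smaller $\Delta$ is possible with $w>0$. The next proof uses soft covering (see Cuff, 2013) for (A) and a spherical cap bound for (B).

**Lemma 1.** *Let $p$ exceed an absolute constant, $m\ge p/2$, and $\alpha=\sqrt{\log p/p}$. With probability at least $1-C/p$, the empirical distribution $\mu$ of $m$ samples from $\mathbb P_\theta$ is a $(w_m,\,C(1+w_m)\alpha)$-approximation of $\mathbb P_\theta$.*

*Proof.* Take $\theta=0$ and $w=w_m$. By the norm bound for Gaussian matrices (Vershynin, 2018) and Chebyshev's inequality, with probability at least $1-C/p$,
$$\sup_{\|v\|=1}\mu\big((v^\top x)^2\big)\le C,\qquad\mu\big(\big|\|x\|-\sqrt p\big|\big)\le C.\tag{3}$$
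Let $I(a)=-\frac p2\log(1-a^2)$ and $\rho_0=\sqrt{1-m^{-2/p}}$. Then $I(\rho_0)=\log m$ and $w^2=2p(1-\rho_0)$. For $0\le a<a'<1$,
$$I(a')-I(a)\ge\frac p2\cdot\frac{a'^2-a^2}{1-a^2}\ge\frac{pa'}4\cdot\frac{a'-a}{1-a}.\tag{4}$$
Put $\lambda=C_1\alpha$ with $C_1$ a large constant. For large $p$, we have $\lambda\le1/2$.

*Property (A).* Let $\rho=\max\{0,\,1-(1+\lambda)(1-\rho_0)\}$. Let $\mu'$ be the law of $X''=\rho X+\sqrt{1-\rho^2}Z$, where $X\sim\mu$ and $Z\sim\gamma$ are independent. We claim that, on average over the sample,
$$\mathbf E\|\mu'-\gamma\|_{L^1}\le3p^{-3}.\tag{5}$$
This is trivial if $\rho=0$. Otherwise $\rho_0\ge\lambda/2$, and (4) gives
$$\log m-I(\rho)\ge p\rho_0\lambda/8\ge p\rho_0\lambda/16+6\log p.$$

Let $\kappa(x,\cdot)$ be the density of $\mathcal N(\rho x,(1-\rho^2)I_p)$ with respect to $\gamma$. Then $\mathrm d\mu'/\mathrm d\gamma=\frac1m\sum_i\kappa(X_i,\cdot)$, and each summand has mean one. Split the summands according to whether they exceed $mp^{-6}$. The average of the small parts has variance at most $p^{-6}$, so
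$$\mathbf E\|\mu'-\gamma\|_{L^1}\le p^{-3}+2\Pr\big(\kappa(G,G')>mp^{-6}\big),$$
where $G,G'$ are $\rho$-correlated standard Gaussian vectors. Their normalized sum and difference $N,N'$ are independent standard Gaussian vectors, and
$$\log\kappa(G,G')=I(\rho)+\tfrac\rho2\big(\|N\|^2-\|N'\|^2\big).$$
The last probability is therefore at most $\Pr(\|N\|^2-\|N'\|^2>p\lambda/8)$. Bernstein's inequality bounds this by $e^{-cp\lambda^2}\le p^{-3}$, which proves (5).

By Markov's inequality, $\|\mu'-\gamma\|_{L^1}\le p^{-2}$ with probability at least $1-3/p$. Then Cauchy–Schwarz and (3) give
$$\mathcal W(\mu',\gamma)\le\int\|x\|\,\mathrm d|\mu'-\gamma|\le Cp^{-1/2}.$$
It thus suffices to prove the bounds in (A) with $X''$ in place of $X'$.

We have $X-X''=(1-\rho)X-\sqrt{1-\rho^2}Z$ and $1-\rho\le w^2/p$. Hence $\mathbf E(v^\top(X-X''))^2\le Cw^2/p$. Given $X$, the norm $\|X-X''\|$ has variance at most $1-\rho^2$ and mean at most
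$$\sqrt{(1-\rho)^2\|X\|^2+(1-\rho^2)p}\le w\sqrt{1+\lambda}+(1-\rho)\big|\|X\|-\sqrt p\big|.$$
So $\mathbf E(\|X-X''\|-w)_+\le Cw\alpha$.

*Property (B).* We may assume $w\ge\alpha$, since otherwise there is nothing to prove. Let $x=\Pi_vX$ and $y=\Pi_vY$. Let $\bar x,\bar y$ be their rescalings to norm $\sqrt p$, with a fixed choice at zero. Then
$$\|x-y\|\ge\|\bar x-\bar y\|\min(\|x\|,\|y\|)/\sqrt p.$$
The law of $y$ is at most twice the standard Gaussian on $v^\perp$. Together with (3), this gives
$$\mathbf E(1-\|x-y\|/w)_+\le\mathbf E(1-\|\bar x-\bar y\|/w)_++Cp^{-1/2}.$$

Define $\rho_1$ by $1-\rho_1=(1-\lambda)(1-\rho_0)$. Then $\rho_1\ge\lambda$ and $1-\rho_1^2\ge1/(4p^2)$. A cap of angular radius $\vartheta\le\pi/2$ on the sphere of $v^\perp$ has normalized measure at most $\sin^{p-2}\vartheta$. Since $\bar x$ takes at most $m$ values, (4) gives
$$\Pr\big(\|\bar x-\bar y\|^2<(1-\lambda)w^2\big)\le2m(1-\rho_1^2)^{(p-2)/2}\le8p^2e^{I(\rho_0)-I(\rho_1)}\le8p^2e^{-p\lambda^2/4}\le\alpha.$$
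Thus $\mathbf E(1-\|\bar x-\bar y\|/w)_+\le\lambda+\alpha$, which proves (B). □

The remaining lemmas are deterministic. In all of them, $\mu$ is a $(w,\Delta)$-approximation of $\mathbb P_\theta$, and $\mathbb Q=(1-\epsilon)\mu+\epsilon\mathbb H$ with $0<\epsilon<1/2$. We let $\hat\theta$ be any minimizer of $\mathcal W(\mathbb Q,\mathbb P_\eta)$ and put $b=\|\hat\theta-\theta\|$. We will use the elementary inequality
$$\|z+tv\|\le\sqrt{w^2+t^2}+(\|z\|-w)_++|v^\top z|,\qquad\|v\|=1.\tag{6}$$

**Lemma 2.** *For every $\eta$,*
$$\left|\mathcal W(\mu,\mathbb P_\eta)-\sqrt{w^2+\|\eta-\theta\|^2}\right|\le2\Delta,\tag{7}$$
$$\left|\mathcal W(\mathbb Q,\mathbb P_\eta)-(1-\epsilon)\sqrt{w^2+\|\eta-\theta\|^2}-\epsilon\mathcal W(\mathbb H,\mathbb P_\eta)\right|\le2+2\Delta.\tag{8}$$
*Consequently,*
$$(1-2\epsilon)b\le w+4+4\Delta.\tag{9}$$

*Proof.* Write $\eta=\theta+tv$ with $t\ge0$. The coupling $(X,X'+tv)$ and (6) give the upper bound in (7). Any coupling $(X,Y)$ of $\mu$ and $\mathbb P_\eta$ has $\mathbf E\|\Pi_v(X-Y)\|\ge w-\Delta$ by (B), and $\mathbf E|v^\top(X-Y)|\ge t-\Delta$ by (A). Jensen's inequality gives the lower bound.

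By convexity, $\mathcal W(\mathbb Q,\mathbb P_\eta)\le(1-\epsilon)\mathcal W(\mu,\mathbb P_\eta)+\epsilon\mathcal W(\mathbb H,\mathbb P_\eta)$. Conversely, an optimal coupling splits $\mathbb P_\eta$ as $(1-\epsilon)\nu+\epsilon\tilde\nu$, with
$$\mathcal W(\mathbb Q,\mathbb P_\eta)=(1-\epsilon)\mathcal W(\mu,\nu)+\epsilon\mathcal W(\mathbb H,\tilde\nu).$$
By (G2) and $s\sqrt{2\log(1/s)}\le1$, replacing $\nu$ and $\tilde\nu$ with $\mathbb P_\eta$ changes each term by at most one. With (7), this proves (8).

For (9), compare (8) at $\hat\theta$ and at $\theta$, and use that $\mathcal W(\mathbb H,\mathbb P_\eta)$ is 1-Lipschitz in $\eta$. □

**From now on we translate coordinates so that $\hat\theta=0$.** Thus $b=\|\theta\|$.

**Lemma 3.** *Some 1-Lipschitz $f$ satisfies $\mathbb Qf-\gamma f=\mathcal W(\mathbb Q,\gamma)$ and $\gamma\nabla f=0$.*

*Proof.* Normalize discriminators by $f(0)=0$. The optimal ones form a convex set that is compact under locally uniform convergence. By dominated convergence, their image under $f\mapsto\gamma(xf)=\gamma\nabla f$ is compact and convex. If it misses zero, some unit vector $v$ has $v^\top\gamma\nabla f>0$ for all optimal $f$.

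Let $f_t$ be optimal for $\mathcal W(\mathbb Q,\mathbb P_{tv})$. Along a sequence $t\downarrow0$, it converges to an optimal discriminator for $\mathcal W(\mathbb Q,\gamma)$. By (G3), for small $t$ in this sequence,
$$\mathcal W(\mathbb Q,\mathbb P_{tv})-\mathcal W(\mathbb Q,\gamma)\le\gamma f_t-\mathbb P_{tv}f_t\le-t\,v^\top\gamma\nabla f_t+t^2/2<0.$$
This contradicts minimality. □

Fix this $f$. Split an optimal coupling of $\mathbb Q$ and $\gamma$ into pairs $(X,Y)$ and $(\tilde X,\tilde Y)$, with $X\sim\mu$, $\tilde X\sim\mathbb H$, and
$$(1-\epsilon)\operatorname{law}(Y)+\epsilon\operatorname{law}(\tilde Y)=\gamma.\tag{10}$$
Put $\ell=\|X-Y\|$ and $U=\nabla f(Y)$. By duality, $f(X)-f(Y)=\ell$ almost surely, and hence $X-Y=\ell U$. The same holds for the outlier pair. Lemma 3 gives
$$(1-\epsilon)\mathbf EU=-\epsilon\,\mathbf E\nabla f(\tilde Y).\tag{11}$$

Attach $X'\sim\mathbb P_\theta$ to $X$ as in (A). By (B), $\mathbf E(w-\ell)_+\le\Delta$. For any unit vector $v$,
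$$|v^\top(X'-Y-wU)|\le|v^\top(X'-X)|+(\ell-w)+2(w-\ell)_+.\tag{12}$$
Also $f(X')-f(Y)\ge\ell-\|X-X'\|$. Combining these gives the inequality that drives both the upper and the lower bound:
$$f(X')-f(Y)\ge|v^\top(X'-Y-wU)|-\mathcal E_v,\qquad\mathcal E_v\ge0,\quad\mathbf E\mathcal E_v\le4\Delta.\tag{13}$$

**Lemma 4.** *If $\epsilon\le1/4$, then $b\lesssim\mathcal B(\epsilon,w)+\Delta$.*

*Proof.* Assume $b>0$. Put $v=\theta/b$, $M=\sqrt{\log(e+w/\epsilon)}$ and $\mathcal B=\epsilon(w+M)$.

*Step 1: a local bound.* Let $\xi(x)=v^\top x-f(x)+\gamma f$. This function is 2-Lipschitz, with $\gamma\xi=0$, $0\le\partial_v\xi\le2$ and $\gamma\partial_v\xi=1$. By (G1), the set $F=\{|\xi|\ge5M\}$ has measure at most $2e^{-3M^2}$. Hence $\gamma(F)\le0.1$ and $w\gamma(F)\le\epsilon$.

Let $g$ be $\xi$ clipped to $[-K,K]$, where $K=w+5M$. By (13), $\xi(X')\le\xi(Y)+wv^\top U+\mathcal E_v$. Clipping is monotone and 1-Lipschitz. If $Y\notin F$, it affects neither $\xi(Y)$ nor $\xi(Y)+wv^\top U$. Therefore
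$$g(X')\le g(Y)+wv^\top U+w\mathbf 1_F(Y)+\mathcal E_v.$$
Take expectations, multiply by $1-\epsilon$, and use (10), (11) and $|g|\le K$. This gives
$$\mathbb P_\theta g-\gamma g\le2\epsilon K+\epsilon w+\epsilon+4\Delta\le11\mathcal B+4\Delta.$$

The function $t\mapsto\mathbb P_{tv}g$ is nondecreasing. Its derivative is 2-Lipschitz and is at least $1-2\gamma(F)\ge0.8$ at zero. So $\mathbb P_\theta g-\gamma g\ge\frac12\min(b,1/4)$, and
$$\min(b,1/4)\le22\mathcal B+8\Delta.\tag{14}$$

*Step 2: the bound $b\lesssim1+\epsilon w+\Delta$.* If $w\le6(2+5\Delta)$, this follows from (9). Assume otherwise. By (G2), $\mathcal W(\operatorname{law}(Y),\gamma)\le1$. Hence $\mathbf Ev^\top(X'-Y)\ge b-1$, and (7) gives
$$\mathbf E\ell=\mu f-\mathbf Ef(Y)\le\sqrt{w^2+b^2}+2\Delta+1.$$
Taking expectations in (12) and using (11), we obtain
$$\tfrac12\min(b,w)\le b+w-\sqrt{b^2+w^2}\le\tfrac43\epsilon w+2+5\Delta<\tfrac12w.$$
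Thus $\min(b,w)=b$, and the bound follows.

If $b\le1/4$, the lemma is (14). Otherwise (14) gives $\mathcal B+\Delta\gtrsim1$, and Step 2 completes the proof. □

**Lemma 5.** *Let $\epsilon\le1/4$, and let $\mathbb H$ be a point mass at distance $R$ from $\theta$. For sufficiently large $R$,*
$$b+2\Delta\gtrsim\mathcal B(\epsilon,w).$$
*The threshold for $R$ depends only on $p$, an upper bound on $w+\Delta$, and a lower bound on $\epsilon$.*

*Proof.* Let $z$ be the outlier, $v=-z/\|z\|$ and $x_1=v^\top x$. By (9), $\|z\|\to\infty$ as $R\to\infty$. All $o(1)$ terms below refer to this limit, with the stated uniformity.

Write $\|x-z\|=\|z\|+x_1+q(x)$, where $0\le q(x)\le\|x\|^2/(2\|z\|)$. Normalize $f(z)=\|z\|$, and set
$$\zeta(x)=f(x)+x_1,\qquad D=\gamma\zeta=\gamma f.$$
We have $f(x)\ge f(z)-\|x-z\|$, with equality at $\tilde Y$. Hence $\zeta\ge-q$ everywhere and $\zeta(\tilde Y)\le0$.

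*Step 1: the bias is at least of order $\epsilon(D+w)$.* Since $\|\nabla f(\tilde Y)+v\|\le2\|\tilde Y\|/\|z\|$, equation (11) gives $(1-\epsilon)\mathbf Ev^\top U\ge\epsilon-o(1)$. By (13), $\zeta(X')\ge\zeta(Y)+wv^\top U-\mathcal E_v$. Moreover, $(1-\epsilon)\mathbf E\zeta(Y)\ge D$ by (10), and $\mathbf E\zeta(X')\le D+2b$. Therefore
$$2b+4\Delta\ge\epsilon(D+w)-o(1).\tag{15}$$

Next, $\gamma(x_1\zeta)=1$ by Lemma 3 and (G3), and $\|(x_1-2)_+\|_{L^2(\gamma)}\le0.08$. Using $\zeta+q\ge0$, Cauchy–Schwarz and (G1),
$$1-o(1)\le\gamma\big(x_1(\zeta+q)\big)\le2D+0.08(|D|+2)+o(1).$$
So $D\ge1/3$ for large $R$. Put $t=(b+2\Delta)/\epsilon$. For large $R$, (15) yields
$$D\le4t,\qquad w\le2t,\qquad t\ge1/12.\tag{16}$$
This proves the lemma if $w=0$, so assume $w>0$.

*Step 2: $D$ is large unless the bias is.* Let $g$ be $f-D-2$ clipped to $[0,1]$. By (G1), $\gamma g\le1/4$. Let $A=\{x_1\le-D-3\}$ and $a=\gamma(A)$. On $A$ we have $g\ge1-q$. Put $s=\min(w,1)/4$, and consider the distribution $\gamma'=(1+s(a-\mathbf 1_A))\gamma$. Then
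$$\gamma'g\le\gamma g-\tfrac34sa+o(1).\tag{17}$$

The measures $\gamma'$ and $\gamma$ differ only in the law of $x_1$, and $\chi^2(\gamma'\|\gamma)\le s^2a$. By (G2) in dimension one, there is a real random variable $T$ with $X'-\theta+Tv\sim\gamma'$ and $\mathbf ET^2\le2s^2a$. By (6),
$$\begin{aligned}f(X'+Tv)&\ge f(Y)+\ell-\|X-X'-Tv\|\\&\ge f(Y)-\frac{T^2}{2w}-(w-\ell)_+-(\|X-X'\|-w)_+-|v^\top(X-X')|.\end{aligned}$$
The last bound also holds with $g$ in place of $f$, because clipping is monotone and 1-Lipschitz. Also $\mathbf Eg(Y)\ge\gamma g-\epsilon$ by (10). Therefore
$$\gamma'g\ge\mathbf Eg(X'+Tv)-b\ge\gamma g-\epsilon-s^2a/w-3\Delta-b.$$
Compare this with (17) and use $s/w\le1/4$. For large $R$,
$$\min(w,1)\,\Phi(-D-3)\le8(b+3\Delta+2\epsilon)\lesssim t\epsilon.$$
Now (16) gives $w/\epsilon\lesssim t^2/\Phi(-4t-3)\le e^{Ct^2}$. Hence $w+\sqrt{\log(e+w/\epsilon)}\lesssim t$, as required. □

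## B Population W-GAN

*Proof of Theorem 1.* The case $\epsilon=0$ is trivial. Since $\mu=\mathbb P_\theta$ is a $(0,0)$-approximation of itself, the first two bounds are (9) and Lemma 4.

For the third bound we use the following known facts.

1. For a 1-Lipschitz $f$, call the maximal open segments along which $f$ increases at unit speed its *rays*. They may be unbounded. They are disjoint, $\nabla f$ equals the direction of a ray on that ray, and their endpoints form a null set (Caffarelli et al., 2002; Klartag, 2017).
2. Let $S$ be the union of the rays. Then $\gamma|_S$ disintegrates into probability measures $\gamma_J$ on the rays $J$, with arclength densities $e^{-\Psi}$ where $\Psi''\ge1$ (Klartag, 2017, Theorem 1.4). This is immediate when $p=1$.
3. A centered random variable $V$ with such a density satisfies $\Pr(V>0)\le1-1/e$ (Lovász and Vempala, 2007, Lemma 5.4) and $\mathbf EV_+=\frac12\mathbf E|V|\le1/\sqrt{2\pi}$ (Brascamp and Lieb, 1976, Theorem 5.1).

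Take $\hat\theta=0$ and $\theta=be_1$, with $f,X,Y$ as in Appendix A. Suppose $b>2.1\epsilon$. The density of $(1-\epsilon)\mathbb P_\theta$ with respect to $\gamma$ is
$$L(x)=e^{b(x_1-\tau)},\qquad\tau=\frac b2-\frac{\log(1-\epsilon)}b.$$
Since $b\le C\epsilon$, we have $\tau\le1/2.1+O(\epsilon)\le0.48$ for $\epsilon\le\epsilon_0$.

Both $X$ and $Y$ have densities. So, almost surely, either they coincide or they lie on the same ray with $Y$ before $X$. If a set $E$ is such that $X\in E$ implies $Y\in E$ almost surely, then (10) gives
$$\int_EL\,\mathrm d\gamma\le\gamma(E).$$
We apply this to three kinds of sets.

- Taking $E=\{x_1>\tau\}\setminus S$, on which $L>1$, shows that this set is null.
- Taking $E=\{x\in S:x_1>\tau,\ \partial_1f(x)\le0\}$ shows that this set is also null.
- Taking unions of rays shows that $\gamma_JL\le1$ for almost every $J$. By Jensen's inequality, the mean of $x_1$ under $\gamma_J$ is then at most $\tau$.

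Define
$$\psi(x)=\frac e{e-1}\mathbf 1\{x_1>\tau\}+\sqrt{2\pi}\,(x_1-\tau)_+.$$
Off $S$, and on rays with $\partial_1f\le0$, we have $\psi=0\le1+\partial_1f$ almost everywhere. On a ray with $u=\partial_1f>0$, we have $x_1-\tau\le uV$, where $V$ is the centered arclength. Fact 3 then gives $\gamma_J\psi\le1+u$. Integrating and using Lemma 3,
$$\gamma\psi\le1+\gamma\partial_1f=1.$$
On the other hand,
$$\gamma\psi=e^{-\tau^2/2}+\left(\frac e{e-1}-\sqrt{2\pi}\,\tau\right)\Phi(-\tau).$$
This is decreasing in $\tau$ and exceeds $1.01$ at $\tau=0.48$, a contradiction. □

## C Finite-Sample W-GAN

Let $k$ be the number of samples drawn from $\mathbb H$, and put $m=n-k$ and $\hat\epsilon=k/n$. Then $\hat{\mathbb Q}_n=(1-\hat\epsilon)\mu+\hat\epsilon\hat{\mathbb H}$. Given $k$, the measure $\mu$ is the empirical distribution of $m$ clean samples.

*Proof of Theorem 2.* Taking $C_0$ large forces $p$ to be large. Since $n\epsilon\ge C_0\sqrt{p\log p}$, Chernoff's bound gives $\epsilon/2\le\hat\epsilon\le5\epsilon/4\le1/4$ with probability at least $1-1/p$. On this event, $w_m\asymp h$ and $\mathcal B(\hat\epsilon,w_m)\asymp\mathcal B(\epsilon,h)$. Lemma 1 applies with
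$$\Delta=C(1+w_m)\sqrt{\log p/p}\le(C'/C_0)\,\mathcal B(\epsilon,h).$$
Lemma 4 gives the upper bound. Lemma 5 gives the lower bound once $C_0$ is large enough to absorb $2\Delta$. The distance $R$ can be chosen in advance, since $w_m+\Delta\lesssim\sqrt p$ and $\hat\epsilon\ge\epsilon/2$. □

*Proof of Corollary 1.* The condition $n\ge(p/\epsilon^2)^{p/2}$ means $h\le\epsilon$, and then $\mathcal B(\epsilon,h)\lesssim\epsilon$. For the converse, the lower bound in Theorem 2 forces $\log(e+h/\epsilon)\lesssim K^2$. Thus $h\le e^{CK^2}\epsilon$, which rearranges to the claim. □

*Proof of Theorem 3.* In probability, $\hat\epsilon\to\epsilon$, so $m\ge n/2$ with probability tending to one. Then $w_m/w_n\to1$, as is seen from $w_n^2=2pn^{-2/p}/(1+\sqrt{1-n^{-2/p}})$. Put $w=w_m$. Since $w\to\infty$, Lemma 1 gives $1+\Delta=o(w)$.

The function
$$\varphi(t)=(1-\hat\epsilon)\sqrt{1+t^2}-\hat\epsilon t$$
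is minimized at $t_*=\hat\epsilon/\sqrt{1-2\hat\epsilon}$, and $\varphi''(t)\ge\frac12(1+t^2)^{-3/2}$. Write $\|\hat\theta_n-\theta\|=tw$.

If $t>t_*$, compare $\hat\theta_n$ with the point at distance $t_*w$ from $\theta$ on the segment joining them. Since $\mathcal W(\hat{\mathbb H},\mathbb P_\eta)$ is 1-Lipschitz in $\eta$, (8) gives
$$\varphi(t)-\varphi(t_*)\le(4+4\Delta)/w=o(1).$$
Thus $t\le t_*+o(1)$.

Now let $\mathbb H$ be the point mass at $\theta+Rv$, with $\|v\|=1$. As $R\to\infty$,
$$\mathcal W(\mathbb H,\mathbb P_\eta)-R\to-v^\top(\eta-\theta)$$
uniformly on bounded sets, and $\hat\theta_n$ stays bounded by (9). For large $R$, comparing $\hat\theta_n$ with $\theta+t_*wv$ in (8) gives $\varphi(t)-\varphi(t_*)=o(1)$ whether or not $t>t_*$. Hence $t=t_*+o(1)$. □

## D Adaptation

*Proof of Theorem 4.* Take $\theta=0$ and $\rho=(1+\sigma^2)^{-1/2}$. With probability at least $1-e^{-n\epsilon/48}$, we have $\hat\epsilon\le5\epsilon/4\le1/4$.

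Multiply all points by $\rho$. The generator becomes $\mathbb P_{\rho\eta}$. The clean part of the smoothed data becomes the law $\mu'$ of $\rho X+\sqrt{1-\rho^2}Z$, with $X\sim\mu$ and $Z\sim\gamma$ independent. The whole smoothed distribution is a contamination of $\mu'$ at level $5\epsilon/4$. Lemma 4 with $w=0$ gives
$$\rho\|\hat\theta_n^\sigma\|\lesssim\epsilon+\mathcal W(\mu',\gamma).$$

Let $\kappa$ be as in the proof of Lemma 1, with this value of $\rho$. Its second moment under $\gamma\otimes\gamma$ is $(1-\rho^2)^{-p}=(1+\sigma^{-2})^p$. As in Goldfeld et al. (2020), computing the variance of $\frac1m\sum_i\kappa(X_i,\cdot)$ and using (G2) gives, conditionally on $k$,
$$\mathbf E\,\mathcal W(\mu',\gamma)^2\le2\,\mathbf E\,\chi^2(\mu'\|\gamma)=\frac{2\left((1+\sigma^{-2})^p-1\right)}m.$$
Markov's inequality and $m\ge3n/4$ complete the proof. □
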